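# The Price of Not Knowing the Loss in Multiclass Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much an online forecaster loses by not knowing the proper loss that will judge its predictions. For $K$ outcomes and $T$ rounds, Luo et al. (2024) showed that only a constant factor is lost on the hardest bounded loss. Frongillo et al. (2026b) gave one forecaster whose regret on *every* proper loss is within a factor $O(K\log T)$ of that loss's own minimax regret, and asked whether this factor can be removed. We show that it is optimal up to its own logarithm. For $K\ge 6$ and $T$ at least a fixed polynomial in $K$, every loss-independent forecaster has regret $\Omega(K\log T)$ on some bounded proper loss whose minimax regret is $O(\log K+\log\log T)$. We further show that black-box access to the loss does not remove the factor $K$. A forecaster that may evaluate the loss at $Q$ adaptively chosen predictions still has regret $\Omega(K\log T)$ on a loss whose minimax regret is polylogarithmic in $Q+T$.

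## 1 Introduction

In sequential probabilistic forecasting, a forecaster announces a distribution $p_t\in\Delta_K$ over $K$ outcomes in each round $t=1,\dots,T$, and then sees the outcome $y_t$. Its regret under a loss $\ell$ is
$$\mathrm{Reg}_\ell=\sum_{t=1}^T\ell(p_t,y_t)-\inf_{p\in\Delta_K}\sum_{t=1}^T\ell(p,y_t).$$
The loss is *proper* if reporting the true distribution minimizes the expected loss. Every decision maker who best responds to the forecasts induces such a loss. *U-calibration* (Kleinberg et al., 2023) asks for one sequence of forecasts that has low regret under all bounded proper losses.

The hope behind this notion is that a public forecast can serve each user about as well as an algorithm designed for that user. Luo et al. (2024) confirmed this for the hardest user. A loss-independent algorithm of Daskalakis and Syrgkanis (2016) has expected regret $O(\sqrt{KT})$ on every bounded proper loss, and a single known loss already forces $\Omega(\sqrt{KT})$. They also showed that large classes of losses allow logarithmic regret, under a different algorithm. The right benchmark for a user is therefore the minimax regret $V_T(\ell)$ of the user's own loss, and the question becomes:

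*By what factor must a forecaster that does not know $\ell$ exceed $V_T(\ell)$?*

We call the best achievable factor $\mathrm{Price}(K,T)$. Frongillo et al. (2026b) proved $\mathrm{Price}(K,T)=O(K\log T)$. They showed that their own algorithm can lose a factor $K$ on an unbounded loss, and left open whether another algorithm attains the minimax regret of every loss. We show that none does, and that their guarantee is nearly the best possible in both parameters at once.

### 1.1 Contributions and Technical Overview

Our main result (Section 3) is that, for $K\ge6$ and all sufficiently large $T\ge K^{100}$,
$$\Omega\!\left(\frac{K\log T}{\log(K\log T)}\right)\le \mathrm{Price}(K,T)\le O(K\log T).$$
The lower bound uses bounded losses and an oblivious adversary.

- The hard loss contains a hidden vector $z$ with $\Theta(K)$ coordinates, and the outcomes reveal $z$ gradually. Estimating $z$ online costs $\Omega(K\log T)$. The difficulty is to charge this cost only to a forecaster that does not know the loss. An informed forecaster must do well on *all* sequences, including those unrelated to $z$.

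- We divide the estimation into stages, one for each coordinate and precision. In each stage, the loss follows the forecaster's error on one coordinate. Small linear fees switch a stage off once data from a later stage appear. At most one stage then matters for any sequence, and the minimax regret is logarithmic in $K\log T$ (Section 3.2).

- An uninformed forecaster could try to switch the current stage off by imitating later data. This requires knowing $z$ more precisely than the past allows, and the loss penalizes inaccurate imitations (Section 3.3).

One might expect this cost to disappear once the forecaster can probe the loss. Section 4 shows that the factor $K^{1-o(1)}$ survives $\exp(K^{o(1)})$ adaptive evaluations. An evaluation is a call to an empirical risk minimization (ERM) oracle on weighted outcomes, so this result also applies to the oracle model of Daskalakis and Syrgkanis (2016).

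### 1.2 Related Work

Frongillo et al. (2026a) raised the question of attaining the optimal rate for every loss. They combined $\sqrt T$ regret for bounded losses with logarithmic regret for smooth ones. Dewasurendra (2026) obtained the optimal dependence on $K$ for bounded losses in this combination by sampling from a Dirichlet distribution. A smoothed version of that algorithm gives the bound of Frongillo et al. (2026b), which is the closest work to ours. The lower bounds in these papers concern a known loss or a particular algorithm, so they do not separate informed from uninformed forecasters.

Hazan and Koren (2016) separated online learning from ERM using a chain of experts that the learner can only discover in order; see also Haghtalab et al. (2022). Our stages borrow this idea. In their bounds the learner's running time is smaller than the number of outcomes, whereas Section 4 allows far more queries than outcomes. The logarithmic cost of online mean estimation is classical (Takimoto and Warmuth, 2000). Our informed forecaster combines weighted averaging (Kivinen and Warmuth, 1999) with gradient descent for strongly convex losses (Hazan et al., 2007).

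## 2 Preliminaries

**Notation:** Logarithms are natural unless marked, and asymptotic notation hides absolute constants only. Throughout, $T\ge\max\{K^{100},T_0\}$ for a large absolute constant $T_0$, and
$$\Lambda=\lceil K\log T\rceil,\qquad \Gamma=T^{-1/4}/\Lambda .$$
Thus $\Lambda\le T^{1/96}$, and $\Lambda/K$ exceeds any constant we need. For a vector $u$, we write $u^2$ for its coordinatewise square and $u(S)$ for $\sum_{x\in S}u_x$. The $j$-th basis vector is $\mathbf 1_j$.

**Problem Setting:** Let $\mathcal L$ be the set of proper losses with values in $[-1,1]$. Forecasters may randomize and may know $T$. The minimax regret of $\ell$ is
$$V_T(\ell)=\inf_{\mathsf{ALG}}\ \max_{y_1,\dots,y_T}\mathbb E[\mathrm{Reg}_\ell],$$
where $\mathsf{ALG}$ may depend on $\ell$. We define $\mathrm{Price}(K,T)$ as the infimum of all $\rho$ for which a single forecaster satisfies $\mathbb E[\mathrm{Reg}_\ell]\le\rho V_T(\ell)$ for all $\ell\in\mathcal L$ and all outcome sequences. The known upper bound is the following.

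**Theorem 1** (Frongillo et al., 2026b, Theorem 1.8). *For $T\ge K$, the forecaster that draws $p_t$ from the Dirichlet distribution with parameters one plus the past outcome counts has $\mathbb E[\mathrm{Reg}_\ell]=O(K\log T)\cdot V_T(\ell)$ for every proper loss $\ell$.*

**Proper Losses:** We build losses from decision problems. Fix a set $\mathcal X$ of at most $K/2$ *contexts*, and identify outcomes with pairs $(x,s)\in\mathcal X\times\{\pm1\}$. Surplus outcomes are treated as copies of one fixed pair. The context is part of the outcome and is not shown in advance.

An *action* $a=(f,\kappa)$ consists of an *estimate* $f\in[-1,1]^{\mathcal X}$ and a *fee vector* $\kappa\in[-T^{-1/2},T^{-1/2}]^{\mathcal X}$. Its loss is
$$h(a,(x,s))=(f_x-s)^2+\kappa_x .$$
Given a compact convex set $\mathcal C$ of actions, let $a(p)$ minimize $\mathbb E_{y\sim p}h(a,y)$ over $\mathcal C$, with a tie-breaking rule specified later. Put $\ell(p,y)=h(a(p),y)$.

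This loss is proper by definition. Forecasting the empirical distribution shows that the benchmark in $\mathrm{Reg}_\ell$ equals $\min_{a\in\mathcal C}\sum_t h(a,y_t)$. We have $\ell/5\in\mathcal L$, and we ignore this scaling.

For a forecast $p$, let $n_x$ be $T$ times the probability of context $x$. Let $b_x$ be the conditional mean of $s$ given $x$, with $b_x=0$ if $n_x=0$. Writing $\mathrm{fee}_a(n)=\langle\kappa,n\rangle$, we have
$$T\,\mathbb E_{y\sim p}h(a,y)=\sum_x n_x(f_x-b_x)^2+\mathrm{fee}_a(n)+\sum_x n_x(1-b_x^2).\tag{1}$$
If $p$ is the empirical distribution of a sequence, (1) is the total loss of $a$ on it. We often specify $\kappa$ through $\mathrm{fee}_a$. Since $\sum_x n_x=T$, a constant term $c$ means adding $c/T$ to every coordinate of $\kappa$.

**Templates:** A *template* is a subset of $\mathcal C$ of the form
$$\{(f^\circ+\alpha u,\ \kappa^\circ+\alpha\Lambda u^2):u\in[-\Gamma,\Gamma]^{\mathcal X}\},\qquad \alpha\in[0,1].$$
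The quadratic fee makes a template easy to compete with, despite its dimension. The next lemma is proved in Appendix B.

**Lemma 1.** *Suppose there are $N$ templates such that, on every outcome sequence, some action in one of them has total loss within $B$ of the minimum over $\mathcal C$. Then $V_T(\ell)\le B+32\log N+11$.*

## 3 The Price of Not Knowing the Loss

**Theorem 2.** *Let $K\ge6$ and $T\ge\max\{K^{100},T_0\}$. There is a family $\{\ell_z\}\subset\mathcal L$ such that:*

*(a) $V_T(\ell_z)=O(\log(K\log T))$ for every $z$;*

*(b) for every forecaster that does not depend on $z$, there are a $z$ and a fixed outcome sequence with $\mathbb E[\mathrm{Reg}_{\ell_z}]=\Omega(K\log T)$.*

Combining this with Theorem 1 gives the announced bounds.

**Corollary 1.** *In the same range, $\mathrm{Price}(K,T)$ is $\Omega\big(K\log T/\log(K\log T)\big)$ and $O(K\log T)$. In particular, it is $\Omega(K)$.*

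### 3.1 Construction

Let $m=\lfloor K/2\rfloor-2\ge K/7$. The contexts are the *signals* $1,\dots,m$, a *clock* $0$, and an *idle* context $\bot$. Set
$$R=\Lambda^{24},\qquad E=\left\lfloor\frac{\log T}{4\log R}\right\rfloor\ge1,\qquad D=mE\le\Lambda/2 .$$
A *stage* is a pair $(e,j)$ of an epoch $e\in[E]$ and a signal $j\in[m]$. We number the stages $i=1,\dots,D$ in lexicographic order. For $0\le e\le E$, define frequencies and their associated precisions:
$$\pi_e=\tfrac14R^{e-E},\qquad \pi'_e=\tfrac14R^{2(e-E)},\qquad \sigma_e=(T\pi_e)^{-1/2},\qquad \omega_e=(T\pi_e')^{-1/2}.$$
For a stage $i=(e,j)$, define the normalized counts $X_i(n)=\sigma_e^2n_j$ and $Y_e(n)=\omega_e^2n_0$.

The hidden vector is $z\in[-\frac12,\frac12]^{\mathcal X}$. We describe an estimate $f$ by its *offset* $u=f-z$. Let $\mathcal C$ be the convex hull of three kinds of *generators*.

- The *target* $a_*$ has offset $0$ and fee $2$.
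- For each stage $i=(e,j)$, the *stage actions* $a_i^\pm$ have offset $\pm\Lambda\sigma_e\mathbf 1_j$ and fee
$$C_i(n)=\frac iD+\Lambda^{-9}Y_e(n)+\Lambda^{13}\sum_{i'>i}X_{i'}(n).$$
- For $u\in[-\Gamma,\Gamma]^{\mathcal X}$ and $0\le e\le E$, the *generic action* $o(u,e)$ has offset $u$ and fee $\Lambda^3(1+G_e(n))+\Lambda\sum_xn_xu_x^2$. Here $G_0=0$, and for $e\ge1$,
$$G_e(n)=2\Lambda^6+\Lambda^{-9}Y_e(n)-2\Lambda^6\sum_{j=1}^mX_{(e,j)}(n).$$

Since $R^E\le T^{1/4}$, we have $\sigma_0^2\le4T^{-3/4}$ and $\omega_1^2\le4T^{-1/2}R^{-2}$. Together with $\Lambda\le T^{1/96}$, this shows that all estimates and fee vectors are in the allowed ranges. It also gives $\Lambda^4\sigma_0\le\Gamma$ and $\omega_1\le\Gamma$.

Among the minimizers of (1), let $a(p)$ maximize $\sum_xf_x$, with remaining ties broken lexicographically. This defines $\ell_z$.

The term $i/D$ favors earlier stages. The last term of $C_i$ switches stage $i$ off when later stages have data. The clock and the terms $G_e$ switch it off when its own signal has too much data.

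### 3.2 Regret When the Loss Is Known

*Proof of Theorem 2(a).* Fix a sequence with context counts $n$, and write a best action as a finite convex combination of generators. We modify the combination without changing its estimate. By (1), only the fee then affects its total loss.

For $i=(e,j)$ and $e'\in\{0,e\}$, the action
$$(1-\Lambda^{-3})\,a_*+\Lambda^{-3}\,o(\pm\Lambda^4\sigma_e\mathbf 1_j,\ e')$$
has the same estimate as $a_i^\pm$, and its fee is at most $3+G_{e'}+\Lambda^6X_i$. Call it a *substitute* for $a_i^\pm$. In each of the following cases, some substitute has fee at most $C_i+4$.

1. If $X_i\le\Lambda^{-6}$, take $e'=0$.
2. If $X_i\ge2$, take $e'=e$. Then $G_e+\Lambda^6X_i\le\Lambda^{-9}Y_e\le C_i$.
3. If $X_i<2$ and $X_{i'}>\Lambda^{-6}$ for some $i'>i$, take $e'=0$. Then $\Lambda^6X_i\le\Lambda^7\le C_i$.

A stage that falls under none of these cases must be the last one with $X_i>\Lambda^{-6}$. So there is at most one such stage $i^\circ$, and it has $X_{i^\circ}<2$. Substitute the actions of all other stages. This raises the fee by at most $4$.

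Next, round the weights of $a_{i^\circ}^\pm$ down to multiples of $\Lambda^{-6}$, and substitute the remainders with $e'=0$. This costs at most $2\Lambda^{-6}(3+2\Lambda^6)\le5$. Round the weight of $a_*$ in the same way, moving the remainder to $o(0,0)$ at cost at most $1$.

Finally, merge all generic actions into a single $o(\bar u,e)$, where $\bar u$ is their weighted average offset and $e$ minimizes $G_e(n)$. By convexity, this does not raise the fee.

The result lies in a template determined by $i^\circ$, $e$ and three rounded weights. There are at most $D(E+1)(\Lambda^6+1)^3\le\Lambda^{21}$ such templates. Lemma 1 with $B=10$ gives $V_T(\ell_z)=O(\log\Lambda)$. ∎

### 3.3 Lower Bound

The adversary draws $z$ uniformly. It plays the stages in order for $\lfloor T/D\rfloor\ge T/\Lambda$ rounds each, adding leftover rounds to the last stage. In each round of stage $i=(e,j)$, independently, the context is $j$ with probability $\pi_e$, the clock with probability $\pi'_e$, and idle otherwise. Given the context $x$, the sign has mean $z_x$.

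Fix the stage $i=(e,j)$, and let $\bar n$ be $T$ times its context distribution. For an action $a$ with offset $u$, define
$$\mathrm{Ex}(a)=u_j^2/\sigma_e^2+\mathrm{fee}_a(\bar n).$$
In one round of this stage, (1) gives
$$\mathbb E_y\big[h(a,y)-h(a_*,y)\big]\ge(\mathrm{Ex}(a)-2)/T.\tag{2}$$

For an epoch $e'$, put $\Delta=e-e'$. Then $Y_{e'}(\bar n)=R^{2\Delta}$, and $X_{(e',j')}(\bar n)$ equals $R^{\Delta}$ if $j'=j$ and $0$ otherwise. This yields two facts.

**(F1)** Every generic action has fee at least $\Lambda^3$ at $\bar n$. Indeed, $G_{e'}(\bar n)=2\Lambda^6+\Lambda^{-9}R^{2\Delta}-2\Lambda^6R^\Delta$ is nonnegative both for $\Delta\le0$ and for $\Delta\ge1$. Consequently, all fees at $\bar n$ are nonnegative, and $\mathrm{Ex}\ge0$ on $\mathcal C$.

**(F2)** An action of an earlier stage, in epoch $e'\le e$, has fee at least $\Lambda^{13}+\Lambda^{-9}R^{2\Delta}\ge\Lambda^{13}R^{\Delta/2}$ at $\bar n$. Its offset has size $\Lambda\sigma_eR^{\Delta/2}$, which is at most $\Lambda^{-12}\sigma_e$ times that fee.

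The next lemma is the main step. A forecast with inaccurate conditional means is costly, however it distributes its mass among the contexts.

**Lemma 2.** *Let $\sigma_e/\Lambda\le\zeta\le\Lambda\sigma_e$, and define*
$$\eta_0=\omega_e/\Lambda,\qquad \eta_x=\sigma_e/\Lambda\ \ (1\le x<j),\qquad \eta_j=\zeta,\qquad \eta_x=\sigma_{e-1}/\Lambda\ \ (j<x\le m).$$
*If a forecast $p$ satisfies $|b_x-z_x|\ge\eta_x$ for all $x\in\{0,\dots,m\}$, then $\mathrm{Ex}(a(p))\ge\zeta^2/(4\sigma_e^2)$.*

*Proof.* Let $a(p)$ have estimate $f=z+u$, and suppose the conclusion fails. Then $|u_j|<\zeta/2$ and $\mathrm{fee}_{a(p)}(\bar n)\le\Lambda^2$. Write $a(p)$ as a finite convex combination of generators with positive weights, and call these generators *active*.

**Step 1: generic actions and earlier stages have little weight.** By (F1), generic actions have total weight at most $1/\Lambda$. By (F2), earlier stages have total weight at most $\Lambda^{-11}$, and they contribute at most $\Lambda^{-10}\sigma_e$ in absolute value to any coordinate of $u$.

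**Step 2: the residuals are large.** Let $r=b-f$. By first-order optimality in (1), $a(p)$ minimizes over $\mathcal C$ the affine function
$$\Phi(a')=\mathrm{fee}_{a'}(n)-2\sum_xn_xr_xu'_x,$$
where $u'$ is the offset of $a'$. Hence every active generator also minimizes $\Phi$. In particular, if $n_x>0$, the offset at $x$ of an active generic action is $r_x/\Lambda$ clipped to $[-\Gamma,\Gamma]$.

A later stage $(e',x)$ has $e'\ge e+1$ if $x\le j$, and $e'\ge e$ if $x>j$. In both cases,
$$\sigma_{e'}\le\Lambda^{-11}\eta_x.\tag{3}$$
By Step 1 and (3), stage actions contribute at most $\eta_x/4$ to $|u_x|$ for each signal $x\ne j$. They contribute nothing at the clock. So for $x\in\{0,\dots,m\}\setminus\{j\}$ with $n_x>0$,
$$\eta_x\le|r_x|+|u_x|\le(1+1/\Lambda)|r_x|+\eta_x/4,$$
which gives $|r_x|\ge\eta_x/2$. The same bound holds at $j$, because $|u_j|<\zeta/2$. Therefore
$$S:=\sum_{x=0}^mn_x|r_x|\eta_x\ \ge\ \frac12\sum_{x=0}^mn_x\eta_x^2.\tag{4}$$

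**Step 3: the target and the later stages are inactive.** Let $v_x=\mathrm{sign}(r_x)\eta_x/(2\Lambda)$ for $0\le x\le m$, and let $v_\bot=0$. Then $|v_x|\le\Gamma$, and by (4),
$$\Phi(o(v,0))\le\Lambda^3+\sum_{x=0}^m n_x\Big(\frac{\eta_x^2}{4\Lambda}-\frac{|r_x|\eta_x}{\Lambda}\Big)\le\Lambda^3-\frac S{2\Lambda}.$$
The midpoint $\bar a$ of $a_i^+$ and $a_i^-$ has offset $0$. Using (3), a geometric sum over epochs, and (4), we get
$$\Phi(\bar a)=C_i(n)\le\frac iD+\Lambda^{-7}n_0\eta_0^2+2\Lambda^{-9}\sum_{x=1}^mn_x\eta_x^2\le\frac iD+2\Lambda^{-7}S.$$
Mixing these two actions gives
$$\Phi\big((1-\Lambda^{-5})\bar a+\Lambda^{-5}o(v,0)\big)\le\frac iD+\Lambda^{-2}-\frac{S}{4\Lambda^{6}}.$$
On the other hand, by (3), the target and every action of a later stage have $\Phi\ge(i+1)/D-2\Lambda^{-10}S$. This is strictly larger, since $1/D>\Lambda^{-2}$. So none of them is active.

**Step 4: the offset at $j$ is large.** By Steps 1 and 3, the actions $a_i^\pm$ have total weight at least $3/4$.

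If $n_j>0$, then $r_j\neq0$. Of $a_i^+$ and $a_i^-$, only the one with the sign of $r_j$ can minimize $\Phi$. The active generic actions have offsets of that same sign at $j$.

If $n_j=0$, changing the offset at $j$ of $a_i^\pm$ or of a generic action does not affect (1). The tie-breaking rule then forces all of these offsets to be positive.

In both cases $|u_j|\ge\frac34\Lambda\sigma_e-\Lambda^{-10}\sigma_e>\zeta/2$, a contradiction. ∎

*Proof of Theorem 2(b).* Consider the $k$-th round of stage $(e,j)$, where $T/\Lambda^2\le k\le T/\Lambda$. Take
$$\zeta=\frac1{100\sqrt{k\pi_e}}=\frac{\sigma_e}{100}\sqrt{\frac Tk},$$
which is in the range required by Lemma 2. The expected number of earlier occurrences of context $x$ is at most:

- $k\pi_e+T\pi_{e-1}\le2k\pi_e$ for $x=j$;
- $\sigma_e^{-2}$ for $1\le x<j$, and $\sigma_{e-1}^{-2}$ for $j<x\le m$;
- $\omega_e^{-2}$ for the clock.

Each of these bounds is at least $1$. The forecast depends on $z_x$ only through the signs seen with context $x$. By Lemma A.1 with $\gamma=1/2$ and a union bound, the hypothesis of Lemma 2 fails with probability at most $5\sqrt2/100+5m/\Lambda\le1/2$. So in this round,
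$$\mathbb E[\mathrm{Ex}(a(p_t))]\ge \frac{T}{8\cdot10^4\,k}.$$
In all other rounds, $\mathrm{Ex}\ge0$. Summing (2) over all rounds gives
$$\mathbb E[\mathrm{Reg}_{\ell_z}]\ge\frac{D\log(\Lambda/2)}{8\cdot10^4}-2.$$
Since $D=mE$ and $E\log\Lambda\ge(\log T)/192$, this is $\Omega(K\log T)$. The adversary is oblivious, so some fixed $z$ and outcome sequence attain the bound. ∎

## 4 Black-Box Access to the Loss

A *$Q$-query forecaster* may, up to $Q$ times during the game, submit any $p\in\Delta_K$ and receive the exact vector $\ell(p,\cdot)$. Its queries may be adaptive, and its computation is unrestricted. Such queries can read $z$ off the losses of Section 3, so a different construction is needed.

**Theorem 3.** *Let $K\ge16$, $T\ge\max\{K^{100},T_0\}$ and $Q\ge0$. For every $Q$-query forecaster, there are a loss $\ell\in\mathcal L$ and a fixed outcome sequence such that*
$$V_T(\ell)=O\big(\log^5K\cdot\log^2(Q+T)\big)\qquad\text{and}\qquad\mathbb E[\mathrm{Reg}_\ell]=\Omega(K\log T).$$

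For $Q,T\le\exp(K^{o(1)})$, the ratio is at least $K^{1-o(1)}$. Theorem 1 attains $K^{1+o(1)}$ with no queries at all.

The proof is in Appendix C. The contexts that will be played are hidden among dummy contexts by a random binary tree of nested sets. An action that knows future coordinates of $z$ pays a high fee on dummies that the forecaster cannot yet identify. An action that knows only the past pays a low fee on the whole unexplored region, apart from a few exempt contexts. With high probability, every query is answered by an action of the second kind. Using a tree keeps the number of exemptions polylogarithmic, which in turn keeps $V_T(\ell)$ small.

## 5 Conclusion and Future Directions

A common forecast serves the hardest user nearly optimally. However, it must serve some user worse than a dedicated algorithm would, by a factor $(K\log T)^{1-o(1)}$. The factor $K^{1-o(1)}$ persists under black-box access to the loss.

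Three questions remain. The first is to close the gap of $\log(K\log T)$ in Corollary 1. The second is to determine the price when $T$ is close to $K$. We did not optimize the exponent $100$, but the construction does need a long horizon. The third concerns a loss that stays fixed as $T\to\infty$, since our hard losses depend on $T$.

## A Concentration and Anti-Concentration Inequalities

Both lemmas follow from standard arguments.

**Lemma A.1.** *Let $z$ be uniform on $[-\gamma,\gamma]$, where $\gamma\le1/2$. Let $(\nu,\xi)$ be independent of $z$, where $\nu$ is a nonnegative integer with $\mathbb E\nu\le n$. Given these variables, let $s_1,\dots,s_\nu$ be independent signs with mean $z$. Then every function $\hat z$ of $(\nu,\xi,s)$ satisfies*
$$\mathbb P(|\hat z-z|<\eta)\le\eta\,(1/\gamma+3\sqrt n).$$

*Proof.* Condition on $(\nu,\xi)$, and let $P_z(s)$ be the probability of the sign sequence $s$. The probability in question is at most $(\eta/\gamma)\sum_s\max_zP_z(s)$. Moreover,
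$$\max_zP_z(s)\le P_0(s)+\int_{-\gamma}^\gamma|\partial_zP_z(s)|\,dz.$$
The Fisher information is $\nu/(1-z^2)\le4\nu/3$, so Cauchy–Schwarz gives $\sum_s|\partial_zP_z(s)|\le\sqrt{4\nu/3}$. The conditional probability is therefore at most $\eta(1/\gamma+3\sqrt\nu)$. Jensen's inequality finishes the proof. ∎

**Lemma A.2.** *Let $n$ be a nonnegative vector on a finite set $F$, and let $Z$ index its $\min\{k,|F|\}$ largest entries. Let $B\subseteq F$ be a uniformly random subset of a fixed size at least $\theta|F|$. Then*
$$\mathbb P\big(n(B)<\tfrac\theta2\,n(F\setminus Z)\big)\le e^{-\theta k/8}.$$

*Proof.* We may assume $n(F\setminus Z)>0$. Let $c>0$ be the $k$-th largest entry, and put $w_x=\min\{n_x/c,1\}$. Then $w(F)\ge k$, $c\,w(F)\ge n(F\setminus Z)$ and $n(B)\ge c\,w(B)$. The multiplicative Chernoff bound also holds for sampling without replacement (Hoeffding, 1963, Theorem 4). It gives $\mathbb P(w(B)<\frac\theta2w(F))\le e^{-\theta w(F)/8}$. ∎

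## B Proof of Lemma 1

**One template.** If $\alpha=0$, the template is a single action. Otherwise, on outcome $(x,s)$, the loss depends only on $u_x$. As a function of $u_x$, it is $2\alpha\Lambda$-strongly convex, with derivative at most $\alpha(4+2\Lambda\Gamma)\le6\alpha$ in absolute value.

Online gradient descent has regret at most $\frac{G^2}{2H}(1+\log T)$ on $H$-strongly convex losses with gradients bounded by $G$ (Hazan et al., 2007, Theorem 1). Running one copy per context gives regret at most $\frac K2\cdot9(1+\log T)/\Lambda\le9$ against the template.

**All templates.** Treat these $N$ algorithms as experts. Weight each expert in proportion to $\exp(-\lambda\cdot\text{its past loss})$, where $\lambda=1/32$. Play the weighted average $\bar a=(\bar f,\bar\kappa)\in\mathcal C$ of their actions.

Fix the outcome $(x,s)$, and draw an expert's action $(f,\kappa)$ according to the weights. Let $\delta=f_x-\bar f_x$, and let $d$ be the loss of $(f,\kappa)$ minus the loss of $\bar a$. Then
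$$\mathbb Ed=\mathbb E\delta^2,\qquad |d|\le6,\qquad d^2\le(4|\delta|+2T^{-1/2})^2\le32\delta^2+8/T.$$
Since $e^{-v}\le1-v+v^2$ for $|v|\le1$, we get $\mathbb Ee^{-\lambda d}\le1+8\lambda^2/T$. Multiplying over rounds, the normalizing constants telescope. The regret to the best expert is thus at most $(\log N)/\lambda+8\lambda\le32\log N+1$.

**From actions to forecasts.** For every $a\in\mathcal C$, the vector $h(a,\cdot)$ lies in the closure of $\mathrm{conv}\{\ell(p,\cdot):p\in\Delta_K\}+\mathbb R_{\ge0}^K$. Otherwise, a separating hyperplane would give $q\in\Delta_K$ with $\langle q,h(a,\cdot)\rangle<\langle q,\ell(q,\cdot)\rangle$, contradicting the definition of $a(q)$.

Hence some random forecast satisfies $\mathbb E\,\ell(p,y)\le h(\bar a,y)+1/T$ for all $y$. Using it in each round gives expected regret at most $B+9+(32\log N+1)+1$. ∎

## C Proof of Theorem 3

**The tree.** Let $L=\lfloor\log_2(K/8)\rfloor$ and $M=2^L>K/16$. Define $d_0=1$ and $d_{g+1}=2d_g+\lceil d_g/L\rceil$. Then $d_{g+1}+1\le(2+1/L)(d_g+1)$, so $d_L\le4M\le K/2$. We use $d_L$ contexts.

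Take a complete binary tree of depth $L$, and assign all contexts to its root. At each node $v$ of height $g+1$, split its set $S_v$ uniformly at random into three parts:

- a set $S_{v0}$ of size $d_g$ for the left child;
- a set $S_{v1}$ of size $d_g$ for the right child;
- a set $B_v$ of $\lceil d_g/L\rceil$ *dummies*.

Let $F_v=S_{v1}\cup B_v$, so that $|B_v|\ge|F_v|/(L+1)$. The leaves hold single contexts $x_1,\dots,x_M$, from left to right. Let $\mathrm{Left}(j)$ be the set of nodes where the path to leaf $j$ turns left. The sets $F_v$ for $v\in\mathrm{Left}(j)$ are disjoint. Their union contains $x_{j+1},\dots,x_M$ and none of $x_1,\dots,x_j$.

**The loss.** Set
$$\gamma=T^{-9/20},\qquad A=\Lambda\gamma^2T,\qquad\tau=A^3/T,\qquad\tau'=2(L+1)\tau,$$
$$k=\lceil8(L+1)\log(LT(Q+T))\rceil .$$
Then $1\le A\le T^{1/8}$, $\tau'\le T^{-1/2}$ and $3A\gamma\le\Gamma$. Draw $z_1,\dots,z_M$ independently and uniformly from $[-\gamma,\gamma]$.

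A *level-$j$ action* has an estimate $f\in[-\gamma,\gamma]^{\mathcal X}$ with $f_{x_i}=z_i$ for all $i<j$. Its other coordinates are called *free*. Its fee vector is determined by a choice of exempt sets $Z_v\subseteq F_v$ with $|Z_v|\le k$, one for each $v\in\mathrm{Left}(j)$. The fee vector equals:

- $\tau$ on each $F_v\setminus Z_v$ with $v\in\mathrm{Left}(j)$;
- $\tau'$ on each dummy outside $\bigcup_{v\in\mathrm{Left}(j)}F_v$;
- $0$ elsewhere.

The *generic actions* are now $(u,\Lambda u^2)$ for $u\in[-\Gamma,\Gamma]^{\mathcal X}$. Let $\mathcal C_j$ be the convex hull of the generic actions and the actions of level at most $j$, and let $\mathcal C=\mathcal C_M$.

To define $a_j(p)$, find the smallest $i\le j$ such that $\mathcal C_i$ contains a minimizer of (1) over $\mathcal C_j$. Take the lexicographically first such minimizer in $\mathcal C_i$. The loss $\ell$ is defined by $a(p)=a_M(p)$. If the minima over $\mathcal C_j$ and $\mathcal C$ agree, then $a(p)=a_j(p)$.

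**Step 1: the minimax regret is small.** Fix a sequence with context counts $n$. Write a best action as a convex combination of generic actions and of level actions whose free coordinates are $\pm\gamma$. As in Section 3.2, we modify it while keeping its estimate.

Replace every level action of fee greater than $A$ by the generic action with the same estimate, whose fee is at most $\Lambda\gamma^2T=A$. If no level action remains, go to the merging step below. Otherwise, let $(\bar f,\bar\kappa)$ be the weighted average of the remaining level actions.

Choose a remaining action of the smallest level $j$, with exempt sets $Z_v$. Partition the contexts into
$$P=\{x_1,\dots,x_{j-1}\},\qquad W=\{x_j\}\cup\bigcup_vZ_v,\qquad U=\mathcal X\setminus(P\cup W).$$
All remaining level actions have the same estimate on $P$, and $|W|\le w:=kL+1$. The chosen action charges at least $\tau$ on every context in $U$, so $n(U)\le A/\tau=T/A^2$.

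By Carathéodory's theorem in $\mathbb R^W\times\mathbb R$, some mixture of at most $|W|+2$ remaining level actions matches $(\bar f,\bar\kappa)$ in its estimate on $W$ and in its fee at $n$. Set the free coordinates of these actions in $U$ to zero, and call the resulting mixture $(f',\kappa')$. Replace $(\bar f,\bar\kappa)$ by
$$(1-1/A)\,(f',\kappa')+(1/A)\,(u,\Lambda u^2),\qquad u=f'+A(\bar f-f').$$
This action has estimate $\bar f$. We have $|u_x|\le\gamma$ outside $U$, and $|u_x|\le3A\gamma\le\Gamma$ on $U$. So the fee rises by at most
$$(\Lambda/A)\big(\gamma^2T+9A^2\gamma^2\,n(U)\big)\le10.$$

Round the weights of the level actions down to multiples of $1/T$, moving the remainders to generic actions with the same estimates. This costs at most $(K+2)A/T\le1$. Finally, merge all generic actions into one, which by convexity does not raise the fee.

The result lies in a template specified by at most $w+2$ rounded weights and level actions. Each of these actions has at most $w$ nonzero free coordinates, all equal to $\pm\gamma$. There are at most $MK^{kL}(K+1)^w$ such actions. Lemma 1 therefore gives
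$$V_T(\ell)=O(w^2\log K+w\log T)=O\big(\log^5K\cdot\log^2(Q+T)\big).$$

**Step 2: when higher levels are not needed.** Call $p$ *good for $j$* if
$$\tau'\,n(B_v)\ge\tau\,n(F_v\setminus Z_v^*)\quad\text{for all }v\in\mathrm{Left}(j),\tag{5}$$
where $Z_v^*$ indexes the $\min\{k,|F_v|\}$ largest entries of $n$ in $F_v$. We claim that $a(p)=a_j(p)$ in this case.

Take any action $(f,\kappa')$ of level $j'>j$. Its estimate $f$ is also allowed at level $j$. It therefore suffices to find a level-$j$ fee vector $\kappa$ with $\langle\kappa,n\rangle\le\langle\kappa',n\rangle$.

Let $v^*$ be the node where the paths to $j$ and $j'$ separate. For $v\in\mathrm{Left}(j)$ strictly above $v^*$, copy the exempt set of $\kappa'$. The two fee vectors then agree on these sets $F_v$. For the other $v\in\mathrm{Left}(j)$, use $Z_v^*$.

The remaining sets $F_v$ with $v\in\mathrm{Left}(j')$ all lie inside $S_{v^*1}\subseteq F_{v^*}$. So $\kappa'$ charges $\tau'$ on every dummy on which $\kappa$ charges $\tau'$. It also charges $\tau'$ on $B_v$ for each $v\in\mathrm{Left}(j)$ at or below $v^*$. By (5), these last charges are at least the charges of $\kappa$ on the corresponding sets $F_v$. This proves the claim.

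**Step 3: queries do not reveal the future.** The adversary plays $M$ stages of at least $\lfloor T/M\rfloor$ rounds each. In stage $j$, the context is always $x_j$, and the signs are independent with mean $z_j$. We assign each query to the stage of the next round.

Consider a *simulated* run, in which $a_j(p)$ replaces $a(p)$ for all queries and forecasts of stage $j$. Through stage $j$, this run is determined by the forecaster's randomness, the vector $z$, the signs, and the sets $S_v$ on the paths to leaves $1,\dots,j$. Conditional on these, $B_v$ is a uniformly random subset of $F_v$ of its prescribed size, for each $v\in\mathrm{Left}(j)$.

By Lemma A.2 with $\theta=1/(L+1)$, the probability that some query or forecast of the simulated run is not good for its stage is at most
$$(Q+T)\,L\,e^{-k/(8(L+1))}\le1/T.$$
Outside this event, Step 2 and induction show that the real and simulated runs coincide. Their expected total losses thus differ by $O(1)$.

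**Step 4: the regret.** Compare the simulated run with a level-$M$ action whose estimate at $x_j$ is $z_j$ for every $j$. This comparator pays no fee on the contexts played, and all fees are nonnegative. So an action with estimate $f$ has expected excess loss at least $(f_{x_j}-z_j)^2$ in a round of stage $j$.

The sets $\mathcal C_1,\dots,\mathcal C_j$ do not depend on $z_j$. In the $\nu$-th round of stage $j$, the simulated action therefore depends on $z_j$ only through $\nu-1$ signs. For $\nu\ge\gamma^{-2}$, Lemma A.1 gives $|f_{x_j}-z_j|\ge1/(8\sqrt\nu)$ with probability at least $1/2$. Hence
$$\mathbb E[\mathrm{Reg}_\ell]\ \ge\ M\sum_{\gamma^{-2}\le\nu\le T/M}\frac1{128\,\nu}-O(1)\ \ge\ \frac M{128}\log\frac{T^{1/10}}{2K}-O(1)=\Omega(K\log T).$$
Some fixed tree, vector $z$ and outcome sequence attain this bound, and Step 1 holds for every tree and every $z$. ∎
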